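# Accumulation Points of Iterative Fitting Procedures Beyond I-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative proportional fitting procedure (IPF procedure) is known to have at most two accumulation points, whether or not the marginals can be met. We show that this does not depend on I-divergence. Let a finite matrix be projected alternately onto row and column constraints with respect to any separable Bregman divergence of Legendre type. If each row and each column can be fitted on its own, then the even-step and odd-step subsequences converge. Their limits are unchanged by inexact multipliers whose marginal errors tend to zero, however slowly. For nonnegative matrices and a strictly convex generator on $(0,\infty)$, we determine the exact range of validity: the procedure, in its dual form, has at most two accumulation points for all inputs if and only if the generator is differentiable. In both convergence results, the two limits form an $L_1$-closest pair of the constraint sets. The proofs compare the multipliers with a travelling wave.

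**Keywords** Iterative proportional fitting · Accumulation points · Bregman projections · Generalized Sinkhorn algorithm · Inconsistent marginals · Order-preserving maps

**Mathematics Subject Classification (2020)** 62H17 · 90C25 · 47H07 · 68W40

## 1. Introduction

Survey calibration, input-output analysis and regularized optimal transport share a basic task: a $k\times\ell$ matrix has to be adjusted to prescribed marginals while changing as little as possible. When change is measured by I-divergence, fitting rows and columns in turn gives the IPF procedure. Other divergences are used to respect upper bounds (Deville et al 1993), to admit negative entries (Junius and Oosterhaven 2003), or to obtain sparse solutions (Lorenz et al 2021). Each of them has its own alternating procedure. We ask how these procedures behave when the marginals may be inconsistent.

For the IPF procedure, Gietl and Reffel (2012, Theorem 6.3) prove that the even-step and odd-step subsequences always converge. Following Csiszár and Tusnády (1984), they interpret the two steps as minimizing one divergence alternately in its two arguments. That interpretation is not available for a general Bregman divergence. Nevertheless, we prove their conclusion for every separable divergence of Legendre type, assuming only that each row and column can be fitted separately. The marginals need only be met up to errors that tend to zero. With exact steps, we also treat generators on $(0,\infty)$ that have a finite slope at zero, such as the quadratic one. This leads to a characterization: a strictly convex generator on $(0,\infty)$ yields at most two accumulation points for all inputs exactly when it is differentiable. A single kink allows arbitrarily many.

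The literature on inconsistent marginals concentrates on the IPF procedure. Aas (2014) describes the block structure of the two limits. Brossard and Leuridan (2018) derive convergence from products of stochastic matrices, and Baradat and Ventre (2022) identify the limits as solutions of modified Schrödinger problems. Wang (2026a) obtains the sharp rate for consistent marginals, and Wang (2026b) gives bounds that extend to inconsistent ones. For other divergences, the convergence theorems known to us assume that the constraints can be met (Bregman 1967; Bertsekas et al 1987; Bauschke and Borwein 1997; Dessein et al 2018; Di Marino and Gerolin 2020). The classical exception is orthogonal projection (Cheney and Goldstein 1959). Our tools come from the theory of order-preserving maps. Convergence theorems in that theory, such as Corollary 3.8 of Lins (2022), assume an interior eigenvector, which need not exist here.

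Section 2 describes divergences by link functions, and Section 3 sets up the procedure. Section 4 constructs travelling waves, which supply the candidates for the limits. Section 5 proves a two-points property that takes over the role of the I-divergence inequalities. Section 6 contains the main results. It ends with a convergence criterion and with the sharp rate for smooth links with power tails.

Throughout, $i$ denotes a row and $j$ a column. We fix a set $E$ of entries that meets every row and every column. All matrices vanish outside $E$, and sums over entries run over $E$. A subscript $+$ stands for summation. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum of absolute values.

## 2. Link functions

A *link* is a continuous nondecreasing function $f:\mathbb R\to[-\infty,\infty]$ with $f(0)$ finite. The values $f(\pm\infty)$ are defined as limits. The set $D(f)\subseteq\mathbb R$ on which $f$ is finite is an open interval.

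- The link is *strict* if it is strictly increasing on $D(f)$.
- The link is a *hinge* if $f(\infty)=\infty$ and, for some real $x_0$, it vanishes on $(-\infty,x_0]$ and is strictly increasing on $D(f)\cap[x_0,\infty)$.

Every entry $(i,j)\in E$ has its own link $f_{ij}$. The *input matrix* $A$ has the entries $a_{ij}:=f_{ij}(0)$.

### 2.1. Divergences of Legendre type

Let $\varphi_{ij}$ be strictly convex and differentiable on an open interval containing $a_{ij}$, and let $|\varphi_{ij}'|$ tend to infinity at each finite endpoint. These functions generate the *separable Bregman divergence of Legendre type*

$$\sum_{i,j}\bigl[\varphi_{ij}(b_{ij})-\varphi_{ij}(a_{ij})-\varphi_{ij}'(a_{ij})(b_{ij}-a_{ij})\bigr]$$

of a matrix $B$ relative to $A$. By the Lagrange conditions, minimizing over $B$ with given row sums adds a constant to the derivatives $\varphi'_{ij}$ in each row. The same holds for columns. We therefore set

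$$f_{ij}(x):=(\varphi_{ij}')^{-1}\bigl(\varphi_{ij}'(a_{ij})+x\bigr),\tag{2.1}$$

with the values $\pm\infty$ beyond the range of $\varphi_{ij}'$. This is a strict link. Here are some examples, with $\lambda,\alpha>0$.

| Procedure | Link |
|---|---|
| IPF | $ae^x$, where $a>0$ |
| Additive fitting (Stephan 1942) | $a+\lambda x$ |
| Logit fitting | $ae^x/(1-a+ae^x)$, where $0<a<1$ |
| Signed scaling (Junius and Oosterhaven 2003) | $ae^{x}$ if $a>0$, and $ae^{-x}$ if $a<0$ |
| Power divergences, including Burg entropy ($\alpha=1$) | $a(1-\lambda x)^{-\alpha}$ for $x<1/\lambda$, where $a>0$ |

### 2.2. Generators on the positive half-line

Let $\varphi:(0,\infty)\to\mathbb R$ be strictly convex, with left derivative $\varphi'_-$ and subdifferential $\partial\varphi$. Put

$$F(x):=\sup\{b>0\mid \varphi'_-(b)\le x\},\qquad \sup\emptyset:=0.$$

For $0<b<\infty$ we have $F(x)=b$ if and only if $x\in\partial\varphi(b)$. Thus $F:\mathbb R\to[0,\infty]$ is nondecreasing and takes every value in $(0,\infty)$. In particular, it is continuous.

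Given a nonnegative matrix $A$ with support $E$ and subgradients $\gamma_{ij}\in\partial\varphi(a_{ij})$, we use the links

$$f_{ij}(x):=F(\gamma_{ij}+x).\tag{2.2}$$

In regularized optimal transport, $-\gamma$ is the cost matrix. If $\varphi$ is differentiable, then $A$ determines $\gamma$, and $F$ is strictly increasing where $0<F<\infty$. The links (2.2) are then all strict if $\varphi'(0+)=-\infty$, and all hinges otherwise. For instance, $\varphi(b)=b^2/2$ gives the hinges $\max\{a_{ij}+x,0\}$.

## 3. Fitting procedure

The marginals $r\in\mathbb R^k$ and $c\in\mathbb R^\ell$ are always assumed to satisfy

$$\sum_j f_{ij}(-\infty)<r_i<\sum_j f_{ij}(\infty),\qquad \sum_i f_{ij}(-\infty)<c_j<\sum_i f_{ij}(\infty).\tag{3.1}$$

For strict links, this says precisely that each row and each column can be fitted on its own. For hinges and for the links (2.2), it says that the marginals are positive.

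Let $V$ be the disjoint union of the rows and the columns, and put $N:=k+\ell$. We regard $(V,E)$ as a bipartite graph and write $p\sim q$ for adjacent vertices. Let $V_t$ be the set of rows if $t$ is odd and the set of columns if $t$ is even. A sequence of *potentials* $w(t)\in\mathbb R^{V_t}$, $t\ge0$, defines matrices $A(t)$, $t\geq1$, by

$$a_{ij}(t):=f_{ij}(x_{ij}(t)),\qquad x_{ij}(t):=\begin{cases}w_i(t)-w_j(t-1)&\text{for odd }t,\\ w_i(t-1)-w_j(t)&\text{for even }t.\end{cases}\tag{3.2}$$

We only consider sequences for which all these entries are finite. The *errors* are $e_i(t):=a_{i+}(t)-r_i$ at odd steps and $e_j(t):=c_j-a_{+j}(t)$ at even steps. The sequence is *exact* if all errors vanish, and *asymptotically exact* if they tend to zero.

The *fitting procedure* generates an exact sequence with $w(0)=0$. We then put $w(-1):=0$, so that $A(0)=A$. For the links (2.1), its steps are the alternating Bregman projections. For the links (2.2), it is the generalized Sinkhorn algorithm, which optimizes the dual problem alternately in the row and column variables. An example of an asymptotically exact sequence is the IPF procedure run with varying positive marginals $r(t)\to r$ and $c(t)\to c$.

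Let $U$ be the set of all $v\in\mathbb R^\ell$ for which some $u\in\mathbb R^k$ satisfies $u_i-v_j\in D(f_{ij})$ on $E$. This set is open and convex, and it contains $0$. Part (ii) of the next lemma is the familiar connection between order preservation and nonexpansiveness (Crandall and Tartar 1980).

**Lemma 3.1** (Comparison)**.** *Let the links be all strict or all hinges.*

(i) *Each $v\in U$ starts exactly one exact sequence with $w(0)=v$. We write $P(v):=w(1)$ and $T(v):=w(2)\in U$.*

(ii) *Any two exact sequences satisfy*

$$\max_{p\in V_t}\bigl(w_p(t)-w'_p(t)\bigr)\le\max_{q\in V_{t-1}}\bigl(w_q(t-1)-w'_q(t-1)\bigr).\tag{3.3}$$

*Hence $\|w(t)-w'(t)\|$ is nonincreasing, and $P$ and $T$ are nonexpansive.*

*Proof.* (i) The terms of $s\mapsto\sum_jf_{ij}(s-v_j)$ are all finite on a nonempty open interval. At a finite endpoint the sum tends to the corresponding infinity. At an infinite endpoint it tends to the corresponding bound in (3.1). Hence it takes the value $r_i$. The same argument applies to the following column step, and so on. Uniqueness follows from (ii).

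(ii) Suppose that a vertex $p$ violates (3.3). Then the differences $x_{ij}(t)-x'_{ij}(t)$ in that row or column are all positive or all negative. For strict links, the two sums must therefore differ. They also differ for hinges, because a fitted row or column contains a positive entry. This contradicts exactness. $\square$

## 4. Travelling waves

When the marginals are inconsistent, the potentials diverge, and different parts of the graph may move at different speeds. Even parts with equal speeds may drift apart. The following notion allows for both effects.

An *arc* is an ordered pair $(p,q)$ of adjacent vertices. A *wave* consists of *speeds* $\sigma\in\mathbb R^V$ and numbers $x^*_{pq}\in[-\infty,\infty]$, one for each arc, with three properties.

(W1) There are vectors $z^n\in\mathbb R^V$ such that $z^n_p-z^n_q\to x^*_{pq}$ for all arcs.

(W2) If $\sigma_p>\sigma_q$ on an arc, then $x^*_{pq}=\infty$.

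(W3) The matrices $R^*$ and $C^*$ given by

$$r^*_{ij}:=f_{ij}(x^*_{ij}+\sigma_i),\qquad c^*_{ij}:=f_{ij}(x^*_{ij}-\sigma_j)\tag{4.1}$$

have finite entries, $R^*$ has row sums $r$, and $C^*$ has column sums $c$.

By (W1) we have $x^*_{qp}=-x^*_{pq}$. Thus (W2) gives $\sigma_p=\sigma_q$ whenever $x^*_{pq}$ is finite. We construct a wave by discounting, a device that Kohlberg (1980) used to find invariant half-lines of piecewise linear maps.

**Theorem 4.1** (Existence of a wave)**.** *If the links are all strict or all hinges, then a wave exists.*

*Proof.* Let $0<\varepsilon<1/2$. Since $0$ is an interior point of the convex set $U$, we have $(1-2\varepsilon)\overline U\subseteq U$. By Lemma 3.1, the map $v\mapsto T((1-2\varepsilon)v)$ is a contraction of $\overline U$. Let $v$ be its fixed point and put $u:=P((1-2\varepsilon)v)$. Nonexpansiveness gives

$$2\varepsilon\|v\|\le\|T(0)\|,\qquad \|u\|\le\|P(0)\|+\|v\|.\tag{4.2}$$

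The matrices $R$ and $C$ with

$$r_{ij}:=f_{ij}(u_i-(1-2\varepsilon)v_j),\qquad c_{ij}:=f_{ij}(u_i-v_j)$$

have row sums $r$ and column sums $c$, respectively.

We first bound them independently of $\varepsilon$. Put $\pi:=(u,(1-2\varepsilon)v)\in\mathbb R^V$ and $K:=\sum_i|r_i-a_{i+}|+\sum_j|c_j-a_{+j}|$. For nondecreasing $\chi:\mathbb R\to[-1,1]$ with $\chi(0)=0$, we have

$$\begin{aligned}&\sum_{i,j}(r_{ij}-a_{ij})\bigl(\chi(\pi_i)-\chi(\pi_j)\bigr)+\sum_{i,j}(r_{ij}-c_{ij})\chi(\pi_j)\\&\qquad=\sum_i(r_i-a_{i+})\chi(\pi_i)-\sum_j(c_j-a_{+j})\chi(\pi_j)\le K.\end{aligned}\tag{4.3}$$

Every term on the left is nonnegative, because the links are nondecreasing. Since $\pi_j=0$ implies $r_{ij}=c_{ij}$, the choice $\chi=\operatorname{sign}$ yields $\|R-C\|_1\le K$.

If $\pi_i=\pi_j$, then $r_{ij}=a_{ij}$. Otherwise denote these two numbers by $s<s'$. Choose $\chi=\mathbf 1_{[s',\infty)}$ if $s'>0$, and $\chi=-\mathbf 1_{(-\infty,s]}$ if $s'\le0$. Then (4.3) yields $|r_{ij}-a_{ij}|\le K$. Thus $R$ and $C$ are bounded.

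Now put $z^\varepsilon:=(u,(1-\varepsilon)v)$. By (4.2), there is a sequence $\varepsilon\to0$ along which $\varepsilon z^\varepsilon$ converges to some $\sigma\in\mathbb R^V$ and each $z^\varepsilon_p-z^\varepsilon_q$ converges to some $x^*_{pq}\in[-\infty,\infty]$. Properties (W1) and (W2) follow. The arguments of $f_{ij}$ in $r_{ij}$ and $c_{ij}$ are $z^\varepsilon_i-z^\varepsilon_j\pm\varepsilon v_j$. They tend to $x^*_{ij}\pm\sigma_j$, and $x^*_{ij}+\sigma_j=x^*_{ij}+\sigma_i$ by (W2). Continuity of the links and boundedness of $R$ and $C$ give (W3). $\square$

Consider the real matrices whose entries lie in the intervals $[f_{ij}(-\infty),f_{ij}(\infty)]$. Let $\mathcal R$ consist of those with row sums $r$, and $\mathcal C$ of those with column sums $c$. For the IPF procedure, the following lemma is closely related to the $L_1$-analysis of Pukelsheim (2014).

**Lemma 4.2** (Closest pair)**.** *The matrices of any wave satisfy*

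$$\|R^*-C^*\|_1=\min_{R\in\mathcal R,\,C\in\mathcal C}\|R-C\|_1.\tag{4.4}$$

*Proof.* By (W3), $R^*\in\mathcal R$ and $C^*\in\mathcal C$. Put $s_p:=1$ if $\sigma_p>0$, and $s_p:=-1$ otherwise. The sum

$$\sum_{i,j}(s_ir_{ij}-s_jc_{ij})=\sum_is_ir_i-\sum_js_jc_j$$

has the same value for all $R\in\mathcal R$ and $C\in\mathcal C$. If $s_i\ne s_j$, then (W2) gives $r^*_{ij}=c^*_{ij}=f_{ij}(s_i\cdot\infty)$, so the term $s_i(r_{ij}+c_{ij})$ is maximal at $(R^*,C^*)$. If $s_i=s_j$, then $s_i(r^*_{ij}-c^*_{ij})\ge0$ by (4.1). Therefore

$$\|R-C\|_1\ge\sum_{s_i=s_j}s_i(r_{ij}-c_{ij})\ge\sum_{s_i=s_j}s_i(r^*_{ij}-c^*_{ij})=\|R^*-C^*\|_1.\qquad\square$$

Given a wave, we call an arc $(p,q)$ *level*, *descending* or *ascending* according as $x^*_{pq}$ is finite, $\infty$ or $-\infty$. Choose a root in each connected component of the graph of level arcs, and let $o(p)$ be the root belonging to $p$. By (W1), the finite limits

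$$z_p:=\lim_{n\to\infty}\bigl(z^n_p-z^n_{o(p)}\bigr)\tag{4.5}$$

exist, and $x^*_{pq}=z_p-z_q$ on level arcs.

A walk is *admissible* if it has no ascending arc. We write $p\succeq q$ if an admissible walk, possibly of length zero, leads from $p$ to $q$. By (W2),

$$p\succeq q\quad\Longrightarrow\quad\sigma_p\ge\sigma_q.\tag{4.6}$$

The differences $z^n_p-z^n_q$ add up to zero along a closed walk. Hence a closed admissible walk has no descending arc.

## 5. Two-points property

In this section all links are strict and a wave is fixed. We measure deviations from the wave by the functions

$$h_{ij}(s):=f_{ij}(z_i-z_j+\sigma_i+s)-r^*_{ij},\qquad h_{ji}(s):=c^*_{ij}-f_{ij}(z_i-z_j-\sigma_j-s).$$

Given a sequence of potentials, put $y_p(t):=w_p(t)-z_p$. Then

$$\sum_{q\sim p}h_{pq}\bigl(y_p(t)-\sigma_p-y_q(t-1)\bigr)=e_p(t)\quad\text{for }p\in V_t.\tag{5.1}$$

The summands are the entries of $A(t)-R^*$ at odd steps and the entries of $C^*-A(t)$ at even steps.

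We say that a continuous nondecreasing function $h:\mathbb R\to[-\infty,\infty]$ has

- *type $0$* if $h(s)$ has the same sign as $s$;
- *type $-$* if $h<0$ on $\mathbb R$ and $h(\infty)=0$;
- *type $+$* if $h>0$ on $\mathbb R$ and $h(-\infty)=0$.

By strictness and (W3), the function $h_{pq}$ has type $0$, $-$ or $+$ according as $(p,q)$ is level, descending or ascending. The reflection $\hat h(s):=-h(-s)$ preserves type $0$ and interchanges the other two types.

Among all the functions $h_{pq}$ and $\hat h_{pq}$, take the pointwise maximum of those of each type. This defines functions $H_0$, $H_-$ and $H_+$ of the indicated types. If a type does not occur, any function of that type may be used.

We now construct a function of two vertices that is a strict subsolution in each variable. Working with pairs of points is borrowed from the doubling of variables for viscosity solutions (Crandall et al 1992). Longest paths between blocks also appear in the IPF analysis of Wang (2026a). The difficulty here is that the links may approach their limits at unrelated rates. We handle it by choosing each scale after all the preceding ones.

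**Lemma 5.1** (Barrier)**.** *For each $\varepsilon\in(0,1]$ there are $\kappa>0$ and $\rho:V\times V\to[-\infty,\infty)$ such that $\rho(p,q)$ is finite exactly when $p\succeq q$, and the following statements hold.*

(i) *We have $\rho(p,p)=0$. Level arcs satisfy $\rho(p,q)\ge-\varepsilon$, and descending arcs satisfy $H_+(-\rho(p,q))\le\varepsilon$.*

(ii) *If $p\succeq q$ and $p\ne q$, then*

$$\sum_{p'\sim p}h_{pp'}\bigl(\rho(p,q)-\rho(p',q)+\kappa\bigr)\le-\kappa,\tag{5.2}$$

$$\sum_{q'\sim q}\hat h_{qq'}\bigl(\rho(p,q)-\rho(p,q')+\kappa\bigr)\le-\kappa.\tag{5.3}$$

*No term of these sums equals $+\infty$.*

*Proof.* Put $L_0:=0$. For $m=0,\dots,N-1$ in turn, proceed as follows. Put $\delta_{m,1}:=\varepsilon/N$. For $d=1,\dots,N-1$ in turn, define

$$\eta_{m,d}:=\frac1N\min\bigl\{\varepsilon,\,-H_0(-\delta_{m,d}/2),\,-H_-(L_m+2)\bigr\}>0\tag{5.4}$$

and choose $\delta_{m,d+1}\in(0,\varepsilon/N]$ such that

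$$H_0(2\delta_{m,d+1})\le\eta_{m,d}.\tag{5.5}$$

Then choose $L_{m+1}\ge L_m$ such that

$$H_+(L_m+2-L_{m+1})\le\min_d\eta_{m,d}.\tag{5.6}$$

These choices are possible by the types of the three functions. Let $\kappa$ be the least of all the numbers $\delta_{m,d}/2$ and $\eta_{m,d}$. Note that $\kappa\le1$.

For $p\succeq q$, let $m(p,q)$ be the largest number of descending arcs on an admissible walk from $p$ to $q$. Let $d(p,q)$ be the least length of such a walk with that many descending arcs. Deleting a closed subwalk removes no descending arc, so both numbers are at most $N-1$. With $m=m(p,q)$ and $d=d(p,q)$, define

$$\rho(p,q):=L_m-(\delta_{m,1}+\dots+\delta_{m,d})\in[L_m-1,L_m].$$

For all other pairs put $\rho(p,q):=-\infty$.

(i) Since closed admissible walks have no descending arcs, we have $(m,d)=(0,0)$ for $p=q$ and $(m,d)=(0,1)$ on level arcs. On a descending arc we have $m\ge1$, and hence $H_+(-\rho(p,q))\le H_+(2-L_1)\le\varepsilon$.

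(ii) Write $m=m(p,q)$, $d=d(p,q)\ge1$ and $\eta=\eta_{m,d}$. Fix a walk that attains $m$ and $d$, and let $(p,p_1)$ be its first arc.

If this arc is level, then $m(p_1,q)=m$ and $d(p_1,q)=d-1$. Its term in (5.2) is at most $H_0(-\delta_{m,d}/2)$. If it is descending, then $\rho(p_1,q)\ge-1$, and its term is at most $H_-(L_m+2)$. In both cases the term is at most $-N\eta$ by (5.4).

Every other neighbor $p'$ contributes at most $\eta$:

- If $(p,p')$ is level, then $m(p',q)=m$ and $d(p',q)\le d+1$. The argument of $h_{pp'}$ is at most $2\delta_{m,d+1}$, and (5.5) applies.
- If $(p,p')$ is descending, then the term is nonpositive, even when its argument is $\infty$.
- If $(p,p')$ is ascending, then $p'\succeq q$ and $m(p',q)\ge m+1$. The argument is at most $L_m+2-L_{m+1}$, and (5.6) applies.

The sum is therefore at most $-N\eta+(N-1)\eta\le-\kappa$.

For (5.3), observe that $\hat h_{qq'}$ has type $0$, $-$ or $+$ according as $(q',q)$ is level, descending or ascending. The same estimates thus apply with the last arc of the walk in place of the first, and with walks extended at $q$ instead of $p$. $\square$

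We use the barrier to define

$$\Psi(t):=\max_{p,q\in V_t}\bigl(y_q(t)-y_p(t)+\rho(p,q)\bigr).\tag{5.7}$$

This number is finite, and it is nonnegative because $p=q$ is allowed.

**Theorem 5.2** (Two-points property)**.** *Let $\varepsilon$, $\kappa$ and $\rho$ be as in Lemma 5.1. Let $t\ge1$ be a step with $|e_p(t)|<\kappa$ for all $p\in V_t$. Then*

$$\Psi(t)\le\max\{0,\Psi(t-1)-2\kappa\}.\tag{5.8}$$

*If moreover $\Psi(t-1)=0$, then $A(t)$ lies within $\max\{\varepsilon,H_0(\varepsilon)\}$ of $R^*$ for odd $t$, and of $C^*$ for even $t$, in the maximum norm.*

*Proof.* Abbreviate $Y_p:=y_p(t)-\sigma_p$ on $V_t$ and $Y_p:=y_p(t-1)$ on $V_{t-1}$. For every real $s$ we have two implications.

(a) Let $q\in V$. If $Y_{p'}\ge s+\rho(p',q)$ for all $p'\in V_{t-1}$, then $Y_p\ge s+\rho(p,q)+\kappa$ for all $p\in V_t\setminus\{q\}$.

(b) Let $p\in V$. If $Y_{q'}\le s-\rho(p,q')$ for all $q'\in V_{t-1}$, then $Y_q\le s-\rho(p,q)-\kappa$ for all $q\in V_t\setminus\{p\}$.

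Both conclusions are trivial unless $p\succeq q$. If the conclusion of (a) fails, then $Y_p-Y_{p'}\le\rho(p,q)-\rho(p',q)+\kappa$ for all $p'\sim p$. Now (5.1) and (5.2) give $e_p(t)\le-\kappa$, a contradiction. If the conclusion of (b) fails, then $Y_{q'}-Y_q\le\rho(p,q)-\rho(p,q')+\kappa$ for all $q'\sim q$. Now (5.1) and (5.3) give $e_q(t)\ge\kappa$, again a contradiction.

Apply (a) to a vertex $q'\in V_{t-1}$ with $s=Y_{q'}-\Psi(t-1)$. The hypothesis holds by (5.7), so

$$Y_p-Y_{q'}\ge\rho(p,q')-\Psi(t-1)+\kappa\quad\text{for }p\in V_t,\ q'\in V_{t-1}.\tag{5.9}$$

For fixed $p\in V_t$, this is the hypothesis of (b) with $s=Y_p+\Psi(t-1)-\kappa$. We obtain

$$Y_q-Y_p+\rho(p,q)\le\Psi(t-1)-2\kappa\quad\text{for distinct }p,q\in V_t.$$

Whenever $\rho(p,q)$ is finite, (4.6) gives $y_q(t)-y_p(t)\le Y_q-Y_p$. This proves (5.8).

Now let $\Psi(t-1)=0$, $p\in V_t$ and $q\sim p$. Use (5.9), and apply (b) to the vertex $q$ with $s=Y_q$. This yields

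$$\rho(p,q)\le Y_p-Y_q\le-\rho(q,p).$$

By Lemma 5.1 (i), the quantity $|h_{pq}(Y_p-Y_q)|$ is then at most $H_0(\varepsilon)$ on a level arc. It is at most $H_+(-\rho(p,q))\le\varepsilon$ on a descending arc, and at most $H_+(-\rho(q,p))\le\varepsilon$ on an ascending arc. These quantities are the deviations of the entries of $A(t)$ from the wave. $\square$

## 6. Accumulation points of the fitting sequence

We come to the main results, all of which concern marginals satisfying (3.1). The theorem of Gietl and Reffel (2012) is the case of exponential links and vanishing errors in the first one.

**Theorem 6.1** (Accumulation points for strict links)**.** *Let all links be strict. There are matrices $R^*\in\mathcal R$ and $C^*\in\mathcal C$, depending only on the links and the marginals, such that every asymptotically exact sequence has the following properties:*

(i) *The even-step subsequence of $(A(t))$ converges to $C^*$.*

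(ii) *The odd-step subsequence of $(A(t))$ converges to $R^*$.*

*In particular, the fitting procedure of any separable Bregman divergence of Legendre type has at most two accumulation points.*

*Proof.* Fix a wave by Theorem 4.1, and let $R^*$ and $C^*$ be its matrices. Given $\varepsilon\in(0,1]$, take $\kappa$ and $\rho$ from Lemma 5.1. From some step on, all errors are smaller than $\kappa$ in absolute value. By (5.8), $\Psi$ then reaches zero after finitely many steps and stays there. Theorem 5.2 shows that the two subsequences eventually remain within $\max\{\varepsilon,H_0(\varepsilon)\}$ of $C^*$ and $R^*$, respectively. This bound tends to zero with $\varepsilon$. $\square$

Hinges need a different argument, because a zero entry need not react to a change of the potentials. We trace an extremal vertex backwards along a limiting sequence, as Lins (2022, proof of Theorem 3.2) does for type K order-preserving maps. In place of the type K assumption, we use the sign of the shift to decide whether to follow a row or a column.

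**Theorem 6.2** (Accumulation points for hinges)**.** *Let all links be hinges. For every exact sequence, the even-step and odd-step subsequences of $(A(t))$ converge. Their limits are the matrices $C^*$ and $R^*$ of a wave.*

*Proof. Step 1: Reduction to one speed.* Take a wave. Since $f_{ij}(\infty)=\infty$, property (W3) excludes $x^*_{ij}=\infty$. Hence $\sigma_i\le\sigma_j$ on $E$. With the notation of (4.5), put $\tilde z_p:=z_p+z^n_{o(p)}$. Then $\tilde z_i-\tilde z_j=x^*_{ij}$ on level arcs, while $\tilde z_i-\tilde z_j\to-\infty$ as $n\to\infty$ on all other entries.

Consider the potentials $\tilde z_p+t\sigma_p$. On the entries with $x^*_{ij}=-\infty$, their arguments (3.2) are at most $\tilde z_i-\tilde z_j+\|\sigma\|$ for all $t\ge1$. For large fixed $n$ these entries vanish at all steps. The potentials then produce $R^*$ and $C^*$ alternately, so they form an exact sequence. Lemma 3.1 shows that $w_p(t)-t\sigma_p$ is bounded.

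It follows that $a_{ij}(t)=0$ for all large $t$ whenever $\sigma_i<\sigma_j$. Delete these entries from $E$. Every row and column retains an entry, since its marginal is positive. From some step on, the vertices of each speed thus carry an exact sequence of their own. In Steps 2 and 3 we may therefore assume that all speeds equal one number $\sigma$.

*Step 2: The largest shift.* The *shift* of $p\in V_t$ at step $t$ is $w_p(t)-w_p(t-2)$. By (3.3), the largest shift is nonincreasing in $t$. It is bounded, so it has a limit $M$. A diagonal argument provides even steps $t_n\to\infty$ such that

$$\bar w(t):=\lim_{n\to\infty}\bigl(w(t_n+t)-t_n\sigma\bigr)$$

exists for every $t\in\mathbb Z$. All matrix entries lie between zero and the largest marginal. By continuity, $\bar w$ is therefore a two-sided exact sequence. Moreover, $\bar w(t)-t\sigma$ is bounded, and the largest shift of $\bar w$ equals $M$ at every step. We say that a vertex *leads* at step $t$ if its shift in $\bar w$ equals $M$.

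We claim: if $p$ leads at step $t$ and the entry joining $p$ and $q$ is positive at that step, then $q$ leads at step $t-1$. Indeed, from step $t-2$ to step $t$ the arguments in the row or column $p$ all move weakly in the same direction. Its sum is unchanged, so each of its entries is unchanged. A positive entry determines its argument. Hence $q$ has shift $M$ as well.

Suppose that $M\ge0$. Choose a column $j$ that leads at an even step $t$, and a row $i$ with $\bar a_{ij}(t)>0$. Then $i$ leads at step $t-1$. Since $\bar x_{ij}(t-1)=\bar x_{ij}(t)+M$, we also have $\bar a_{ij}(t-1)>0$. Thus $j$ leads at step $t-2$.

Suppose that $M<0$. Choose a row $i$ that leads at an odd step $t$, and a column $j$ with $\bar a_{ij}(t)>0$. Now $\bar x_{ij}(t-1)=\bar x_{ij}(t)-M$, and the same reasoning shows that $i$ leads at step $t-2$.

In either case, one vertex leads at all the steps $t,t-2,t-4,\dots$. Boundedness of $\bar w(t)-t\sigma$ forces $M=2\sigma$.

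*Step 3: Convergence.* By Step 2, $\bar w(t)-t\sigma$ is componentwise nonincreasing along even steps and along odd steps. Denote the two limits by $v$ and $u$. Put $w^\infty(t):=v+t\sigma$ for even $t$ and $w^\infty(t):=u+t\sigma$ for odd $t$. By continuity, $w^\infty$ is exact.

The vector $v$ is a limit of accumulation points of $(w(t)-t\sigma)_{t\text{ even}}$, so it is itself such a point. Hence $\|w(t)-w^\infty(t)\|$ tends to zero along a subsequence. By Lemma 3.1 it tends to zero altogether.

Returning to the original problem, we have shown that $z^\infty_p:=\lim(w_p(t)-t\sigma_p)$ exists for every vertex $p$. Put $x^*_{pq}:=\lim_n\bigl(z^\infty_p-z^\infty_q+n(\sigma_p-\sigma_q)\bigr)$. Then (W1) and (W2) hold. By (3.2), the two subsequences converge to the corresponding matrices (4.1), which therefore satisfy (W3). $\square$

We can now decide for which generators on $(0,\infty)$ the theorem of Gietl and Reffel holds. An *input* consists of a nonnegative matrix $A$ of any size without zero rows or columns, subgradients $\gamma_{ij}\in\partial\varphi(a_{ij})$ on its support, and positive marginals.

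**Theorem 6.3** (Characterization of the generators)**.** *Let $\varphi:(0,\infty)\to\mathbb R$ be strictly convex, and consider the fitting procedure with the links (2.2).*

(i) *If $\varphi$ is differentiable, then the even-step and odd-step subsequences converge for every input.*

(ii) *If $\varphi$ is not differentiable, then for each $n\ge2$ there is an input with $r_+=c_+$ such that all steps are uniquely determined and $(A(t))$ has exactly $n+1$ accumulation points.*

*Proof.* (i) By Section 2.2, either Theorem 6.1 or Theorem 6.2 applies.

(ii) Let $\partial\varphi(b)=[\theta-\omega,\theta+\omega]$ with $\omega>0$. Call a positive number *regular* if $\varphi$ is differentiable there. All but countably many positive numbers are regular. We can choose regular numbers $b^-<b<b^+$ so close to $b$ that $\zeta:=\varphi'(b^-)$ and $\xi:=\varphi'(b^+)$ satisfy

$$|\zeta+\xi-2\theta|<\omega/2.$$

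Next choose distinct small numbers $\beta_1,\dots,\beta_n>0$ such that all $b^+\pm\beta_m$ are regular and $\xi_m^\pm:=\varphi'(b^+\pm\beta_m)$ satisfies $|\xi^\pm_m-\xi|<\omega/8$. Put $\theta_m:=\theta+\xi^+_m-\xi^-_m$. Then $|\theta_m-\theta|<\omega/4$.

We use the rows $0,1,\dots,n$ and the columns $1,\dots,n$. Column indices and the index $m$ are read modulo $n$. The support consists of $(i,i)$ and $(i,i+1)$ for $1\le i\le n$, together with $(0,1)$ and $(0,2)$. The following table prescribes the values $\gamma_{ij}+x_{ij}(t)$ for $s\geq 0$. Its values at step $0$ define $\gamma$.

| Entry | Value at step $2s$ | Image under $F$ | Value at step $2s+1$ | Image under $F$ |
|---|---|---|---|---|
| $(i,i)$ | $\theta_{i-s}$ | $b$ | $\xi$ | $b^+$ |
| $(i,i+1)$ | $\zeta$ | $b^-$ | $\zeta+\xi-\theta_{i-s}$ | $b$ |
| $(0,1)$ | $\xi^+_{2-s}-\xi+\theta_{1-s}$ | $b$ | $\xi^+_{1-s}$ | $b^++\beta_{1-s}$ |
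| $(0,2)$ | $\xi^-_{2-s}-\xi+\theta_{2-s}$ | $b$ | $\xi^-_{1-s}$ | $b^+-\beta_{1-s}$ |

The images listed as $b$ are correct because their arguments lie within $\omega$ of $\theta$.

Step $2s+1$ adds $\xi-\theta_{i-s}$ to both values in row $i\ge1$. It also adds a common number to the two values in row $0$, since their difference is $\theta_{1-s}-\theta$ before and after the step. Step $2s+2$ subtracts $\xi-\theta_{j-1-s}$ from all values in column $j$. The table thus comes from a sequence of potentials. This sequence is exact for the marginals

$$r_0=2b^+,\qquad r_i=b^++b\ \ (i\ge1),\qquad c_1=c_2=b^-+2b,\qquad c_j=b^-+b\ \ (j\ge3).$$

Each freshly fitted row or column contains a regular entry, and a regular number has only one preimage under $F$. Any other potential would therefore change the sum. Hence all steps are unique. The odd steps cycle through $n$ distinct matrices, and the even steps give one further matrix.

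Finally, we have $r_+>c_+$. Choose regular numbers $r'$ and $c'$ with $c'-r'=r_+-c_+$. Append a $1\times1$ diagonal block with entry $c'$ and marginals $r'$ and $c'$. This equalizes the totals and preserves the other assertions. $\square$

The same mechanism occurs when a link is truncated at both ends.

**Example 6.4.** Use $F(x):=\min\{\max\{x,0\},1\}$ in (2.2), which corresponds to quadratic regularization with entries confined to $[0,1]$. In the two value columns of the table, take $\xi=\zeta=1/2$, $\theta=-1$ and $\xi^\pm_m=1/2\pm\beta_m$, with distinct $\beta_m\in(0,1/10)$. The images become $0,\frac12,0,0$ at even steps and $\frac12,1,\frac12+\beta_{1-s},\frac12-\beta_{1-s}$ at odd steps. For the marginals $r_0=1$, $r_i=3/2$ and $c_j=1/2$, the procedure again has $n+1$ accumulation points. Logit fitting enforces the same bounds and has at most two, by Theorem 6.1.

The classical convergence criterion follows from the description of the limits by a wave.

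**Theorem 6.5** (Convergence of the fitting procedure)**.** *Under the assumptions of Theorem 6.1 or Theorem 6.2, the two limits minimize $\|R-C\|_1$ over $R\in\mathcal R$ and $C\in\mathcal C$. In particular, $(A(t))$ converges if and only if $\mathcal R\cap\mathcal C\ne\emptyset$.*

*Proof.* In both theorems the limits are the matrices of a wave. Apply Lemma 4.2. $\square$

Thus the $L_1$-distance between the two limits depends on the links only through the closures of their ranges. The speed of convergence, however, depends on their tails.

**Theorem 6.6** (Rate for power tails)**.** *Let $\alpha>0$. Suppose that each link $f$ has a continuous positive derivative on $D(f)$. Whenever $f(\infty)$ or $f(-\infty)$ is finite, suppose that $|x|^\alpha|f(x)-f(\pm\infty)|$ stays between two positive constants as $x$ tends to that end. Then the fitting procedure satisfies*

$$\|A(2t)-C^*\|+\|A(2t+1)-R^*\|=O\bigl(t^{-\alpha/(\alpha+1)}\bigr),\tag{6.1}$$

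*with a constant depending on the links and the marginals. For every $\alpha$, this order is attained by some example.*

*Proof.* By the assumptions, $H_0(s)/s$ lies between two positive constants for small $s\ne0$. So do $-s^\alpha H_-(s)$ and $s^\alpha H_+(-s)$ for large $s$. For a type that does not occur, we choose a function with the stated property.

Let $\varepsilon$ be small, and follow the finite recursion (5.4)–(5.6). If $\delta_{m,d}$ is at least a constant multiple of $\varepsilon$ and $L_m=O(\varepsilon^{-1/\alpha})$, then $\eta_{m,d}$ is at least a constant multiple of $\varepsilon$. We can then choose $\delta_{m,d+1}$ with the same property, and finally $L_{m+1}=O(\varepsilon^{-1/\alpha})$. Consequently,

$$1/\kappa=O(1/\varepsilon),\qquad\Psi(0)=O(\varepsilon^{-1/\alpha}).$$

By Theorem 5.2, the deviation from the wave is $O(\varepsilon)$ at all steps $t\ge1+\Psi(0)/(2\kappa)$. This threshold is $O(\varepsilon^{-1-1/\alpha})$, which proves (6.1).

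For the lower bound, let $E=\{(1,1),(1,2),(2,2)\}$ and $r=c=(1,1)$, and use the link $(1-x)^{-\alpha}$ on all three entries. The set $\mathcal R\cap\mathcal C$ contains only the identity matrix. Hence $a_{12}(t)\to0$ by Theorem 6.5.

Each step $t\ge2$ changes one diagonal entry from $1$ to $1-a_{12}(t)$, and it moves the arguments of that entry and of the entry $(1,2)$ by the same amount. Thus $g(t):=1-x_{12}(t)=a_{12}(t)^{-1/\alpha}$ satisfies

$$0<g(t)-g(t-1)=(1-a_{12}(t))^{-1/\alpha}-1=O\bigl(g(t)^{-\alpha}\bigr).$$

By the mean value theorem, the increments of $g(t)^{\alpha+1}$ are bounded. Therefore $a_{12}(t)$ is at least a constant multiple of $t^{-\alpha/(\alpha+1)}$. $\square$

For Burg entropy, the worst-case order is thus $t^{-1/2}$.

## 7. Outlook

Theorem 6.3 settles the question for a single strictly convex generator on $(0,\infty)$. Our results do not cover matrices in which strict links and hinges occur together. Nor do they cover links that are truncated at one end and approach a finite bound at the other. In these cases the strict inequalities of Section 5 are lost, and the potentials need not stay within a bounded distance of a linear motion.

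The barrier of Lemma 5.1 is built by a recursion whose length grows with the size of the matrix. An extension to infinite matrices or to continuous spaces would require estimates that do not depend on this size.
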